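\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{De-biased Inference for $c$-Optimal Experiments:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Eftekhari, Banerjee and Ritov (2020) asserts a bias bound, a variance approximation and asymptotic normality for the de-biased lasso under Poisson sampling. We derive all three from the generating function of the Poisson distribution. The bias bound holds under weaker assumptions and with a smaller logarithmic factor. The other two assertions are false as stated. We prove them under a Lindeberg condition, and show that they hold together only under this condition.
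\end{abstract}

\section{Introduction}

When covariates are cheap and responses are expensive, an experimenter has to decide where to measure. In the linear model
\[
y=\langle x,\beta^\star\rangle+\varepsilon ,
\]
a $c$-optimal design makes this decision so as to estimate one functional $\langle c,\beta^\star\rangle$ with the least variance; see \citet{elfving} and \citet{pukelsheim}. \citet{ebr}, henceforth EBR, carried the idea over to sparse models with more parameters than observations. Their Theorem 1 justifies the design criterion by describing the error of a de-biased lasso. It is the subject of this paper.\footnote{All references to EBR concern the arXiv version of October 2020. We have not seen the text of the journal version \citep{ebr23}, whose hypotheses and proofs may differ.}

The de-biased lasso is due to \citet{zhang}, \citet{vdg14} and \citet{jm}. Its analysis usually involves some control of the covariates in the de-biasing direction. For non-Gaussian noise, \citet{jm} obtain a Lindeberg condition by building a sup-norm constraint into the choice of that direction. \citet{belloni} used self-normalized sums to relax tail assumptions for the lasso. More recently, \citet{vo} used them to de-bias single coordinates with heavy-tailed data and unknown covariance, assuming moments of order above two in the de-biasing direction. The theorem of EBR is unusual in allowing every $c$ while asking only for bounded entries and a well-conditioned covariance matrix. We know of no proof of it by other authors.

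\subsection{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof. The argument of EBR uses the restricted eigenvalue theorem of \citet{rz}, a transfer of that theorem to Poisson samples, a lasso oracle inequality, Bernstein's inequality, an extremal problem on the sphere, and the conditional central limit theorem of \citet{bulinski}. Ours makes three substitutions in the one-line identity \eqref{eq:poisson} and proves the required lasso bound directly.

\item We determine when the theorem is true. It cannot be proved as printed, because two of its three conclusions can fail, even for the optimal design that EBR propose (Example \ref{ex:main}). We prove the bias bound with no added assumption, and the other two conclusions under a condition that is necessary for them to hold together. The proof therefore covers every sequence of experiments for which the theorem is correct.

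\item We show that the condition is automatic for optimal designs once the upper eigenvalue constraint is removed from the design problem and the lower one can be met with a fixed margin.
\end{enumerate}

The individual tools are known. Identity \eqref{eq:poisson} is Campbell's formula \citep{kingman}. Lemma \ref{lem} is a Poisson form of the self-normalized inequality of \citet[Lemmas 2.1 and B.1]{bt}, whose argument we follow; Nemirovski's inequality \citep{dumbgen} is a counterpart in expectation. The lasso step combines the basic inequality, as in \citet{brt}, with the entrywise comparison of Gram matrices in \citet[Section 10.1]{vdgb}. The link between the central limit theorem and the stability of sums of squares goes back to Raikov; see \citet{gine}.

\subsection{Notation and Definitions}

The candidate points are $x_1,\dots,x_N\in\R^p$ and the expected sample size is $n$. As in EBR, $n\le p\le N$, and limits are taken as $n\to\infty$. We put
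\[
r=\sqrt{\log(p)/n}.
\]
The standard basis is $\e_1,\dots,\e_p$, the semidefinite order is $\preccurlyeq$, and $\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}<2\}$. The positive constants $\lambda_\star,\lambda^\star,\sigma_\varepsilon,A,A'$ below are fixed. The rest of the model, including the law of the noise, may vary with $n$.

\subsection{Problem Formulation}

A design is a probability vector $w=(w_i)_1^N$. Let $X$ be the candidate point whose index is drawn from $w$, and set $\Sigma=\Sigma_w=\E XX^T$. The response is $y=\langle X,\beta^\star\rangle+\varepsilon$, where $\varepsilon$ is independent of $X$ and $\beta^\star$ has at most $s$ nonzero entries, $s\ge1$. The target is $\gamma=\langle c,\beta^\star\rangle$ with $c\neq0$. For nonsingular $\Sigma$ define
\[
u=\Sigma^{-1}c,\qquad \tau^2=c^T\Sigma^{-1}c,\qquad a=u^TX/\tau .
\]
Thus $\tau^2$ is the $c$-optimality criterion and $\E a^2=1$. The design proposed by EBR solves
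\[
\mathbf{P2:}\qquad \min_w\ c^T\Sigma_w^{-1}c\quad\text{s.t.}\quad \lambda_\star I\preccurlyeq\Sigma_w\preccurlyeq\lambda^\star I .
\]

\section{Debiased Inference of Parameters}

\textbf{Poisson Sampling.} Let $(X_k,\varepsilon_k)_{k\ge1}$ be independent copies of $(X,\varepsilon)$, and let $K\sim\mathrm{Poisson}(n)$ be independent of them. We observe $(X_k,y_k)_1^K$, and all sums over $k$ run from $1$ to $K$. Equivalently, the points $x_i$ are measured independent $\mathrm{Poisson}(nw_i)$ numbers of times, which is how EBR describe the scheme. For every bounded measurable complex function $g$, conditioning on $K$ gives
\begin{equation}\label{eq:poisson}
\E\prod_{k=1}^K g(X_k,\varepsilon_k)=\sum_{m\ge0}e^{-n}\frac{n^m}{m!}\big(\E g(X,\varepsilon)\big)^m=\exp\big\{n\,\E[g(X,\varepsilon)-1]\big\}.
\end{equation}

\noindent\textbf{The Estimator.} Put $\hat\Sigma=n^{-1}\sum_kX_kX_k^T$ and $\widehat W_j=\hat\Sigma_{jj}^{1/2}$. Let $\hat\beta$ be any minimizer of
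\begin{equation}\label{eq:lasso}
\frac1{2n}\sum_k(y_k-X_k^T\beta)^2+\lambda\sum_{j=1}^p\widehat W_j|\beta_j|,
\end{equation}
and let
\[
\hat\gamma=\langle c,\hat\beta\rangle+\frac1n\sum_k u^TX_k\,(y_k-X_k^T\hat\beta).
\]
EBR take $\lambda\asymp\sigma_\varepsilon r$. They leave implicit the lower bound on the constant, which the oracle inequality they quote requires. To make it explicit, let $\nu\ge0$ be the least number such that $\E e^{t\varepsilon}\le e^{\nu^2t^2/2}$ for all $t$. For centered noise, $\nu$ is at most an absolute multiple of $\|\varepsilon\|_{\psi_2}$ \citep[Proposition 2.5.2]{vershynin}. We take
\begin{equation}\label{eq:tuning}
A\nu r\le\lambda\le A'\sigma_\varepsilon r,\qquad A>\sqrt2 .
\end{equation}
For $N(0,1)$ noise this includes the choice $\lambda=\sqrt{(2+\eta)\log(p)/n}$ in EBR's Example 1, for every $\eta>0$.

The theorem involves the variance ratio $Q_n$ and a deterministic quantity $L_n$:
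\[
Q_n=\frac{c^T\Sigma^{-1}\hat\Sigma\Sigma^{-1}c}{c^T\Sigma^{-1}c}=\frac1n\sum_k a_k^2,
\qquad
L_n=\E\big[a^2\min(1,a^2/n)\big],
\]
where $a_k=u^TX_k/\tau$.

\begin{theorem}\label{thm}
Let $\lambda$ satisfy \eqref{eq:tuning}, and assume:
\begin{enumerate}
\item $\|x_i\|_\infty\le M$ for all $i$.
\item $\Sigma\succcurlyeq\lambda_\star I$ and $\max_j\Sigma_{jj}\le\lambda^\star$.
\item $\E\varepsilon=0$, $\|\varepsilon\|_{\psi_2}\le\sigma_\varepsilon$, and $\sigma^2=\E\varepsilon^2$ is bounded away from zero.
\item $Ms\sqrt{\log p}=o(\sqrt n)$.
\end{enumerate}
Then
\[
\sqrt n(\hat\gamma-\gamma)=\frac1{\sqrt n}\sum_k u^TX_k\,\varepsilon_k+b_n,
\]
and the following hold.
\begin{itemize}
\item (Bias Bound) For a constant $C=C(A,A',\lambda_\star,\lambda^\star)$, with probability $1-o(1)$,
\begin{equation}\label{eq:bias}
|b_n|\le C(1+Q_n)\,M\sigma_\varepsilon\tau\,\frac{s\log p}{\sqrt n}
\le\frac{M\sigma_\varepsilon\tau}{\lambda_\star}\cdot\frac{s\log^{3/2}p}{\sqrt n}.
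\end{equation}
\item (Asymptotic Normality) Let $v^2=\sigma^2u^T\hat\Sigma u$. If $L_n\to0$, then
\[
T_n:=\frac1{v\sqrt n}\sum_k u^TX_k\,\varepsilon_k\to_d N(0,1),
\]
where we set $T_n=0$ if $v=0$.
\item (Variance Approximation) $Q_n\to_p1$ if and only if $L_n\to0$.
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion.}
1. EBR assume conditions 1 and 3, together with $\lambda_\star I\preccurlyeq\Sigma\preccurlyeq\lambda^\star I$ and $s\log^{3/2}p=o(\sqrt n)$, with an extra factor $M$ on the left of the last condition if $M$ grows. These assumptions imply ours. They assert the outer bound in \eqref{eq:bias} up to a constant, and they assert $T_n\to_dN(0,1)$ and $Q_n\to_p1$ with no condition on $L_n$.

2. The condition $L_n\to0$ is a form of Lindeberg's condition, and $L_n$ can be computed before any response is measured. Since $L_n\le\E a^4/n$, the condition holds if $\E a^4=o(n)$, and in particular if $\max_i|u^Tx_i|=o(\tau\sqrt n)$. By the last assertion of Theorem \ref{thm}, any added hypothesis that repairs the statement of EBR must imply it.

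3. If $L_n\to0$ and $Ms\log p=o(\sqrt n)$, the first bound in \eqref{eq:bias} gives $b_n/v\to_p0$, and so $\sqrt n(\hat\gamma-\gamma)/v\to_dN(0,1)$. For fixed $M$ this is the sparsity requirement familiar from sub-Gaussian designs. The additional factor $\sqrt{\log p}$ in EBR is not needed.

\medskip
The next example shows that the assumptions of EBR imply neither limit.

\begin{example}\label{ex:main}
Let $n\ge2$ be a power of two and $N=p=2n$. Let $x_1,\dots,x_p\in\{-1,1\}^p$ be the rows of a Hadamard matrix. They are orthogonal, so $\Sigma_wx_i=pw_ix_i$ for every design $w$. Take
\[
w_1=\frac1n,\qquad w_2=\dots=w_p=\frac{1-1/n}{p-1},\qquad c=\sqrt n\,w_1x_1+\sum_{i\ge2}w_ix_i .
\]
Let $\beta^\star=\e_1$ and let the noise be a symmetric random sign. The eigenvalues of $\Sigma$ are $2$ and $(2n-2)/(2n-1)$, so all assumptions of EBR hold with $M=s=1$, $\lambda_\star=1/2$ and $\lambda^\star=2$. Moreover, $w$ solves P2 (see Section \ref{sec:app}).

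Here $u^Tx_1=\sqrt n$, $u^Tx_i=1$ for $i\ge2$, and $\tau^2=2-1/n$. The point $x_1$ is measured $J\sim\mathrm{Poisson}(1)$ times. Independently, the other points are measured $K'\sim\mathrm{Poisson}(n-1)$ times in total. Since $K'/n\to_p1$, the ordinary central limit theorem for these $K'$ noise terms gives
\[
Q_n=\frac{J+K'/n}{2-1/n}\to_d\frac{J+1}2,
\qquad
T_n\to_d\frac{\xi_1+\dots+\xi_J+Z}{\sqrt{J+1}},
\]
where $J$, the random signs $\xi_i$ and $Z\sim N(0,1)$ are independent. The first limit is not constant. The second has fourth moment $3-2\E[J/(J+1)^2]<3$, so it is not $N(0,1)$.
\end{example}

\begin{remark}[Where the original argument fails]
Part 2 of EBR's proof claims that $\E a^4\le1$, and Part 3 makes the same claim for $\E a^6$. Jensen's inequality gives the reverse: the stationary point found there is a minimum. Part 1 bounds the sub-exponential norm of a centered $\mathrm{Poisson}(\mu)$ variable by a multiple of $\sqrt\mu$, whereas this norm has order $1/\log(1/\mu)$ as $\mu\to0$. So the bias bound, although true, also needs a different argument.
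\end{remark}

\section{Application}

In Example \ref{ex:main}, the constraint $\Sigma_w\preccurlyeq2I$ keeps the most informative point from being measured more than once on average. Theorem \ref{thm} does not need this constraint, since for fixed $M$ condition 2 allows $\lambda^\star=M^2$. Once it is dropped, the first-order optimality condition used in the equivalence theorems of design theory \citep{pukelsheim} controls $L_n$.

\begin{proposition}\label{prop}
Let $0<\eta<1$, and suppose that some design $w^0$ satisfies $(1-\eta)\Sigma_{w^0}\succcurlyeq\lambda_\star I$. If $w$ minimizes $c^T\Sigma_w^{-1}c$ subject only to $\Sigma_w\succcurlyeq\lambda_\star I$, then $L_n\le1/(\eta n)$. If instead $w$ minimizes $c^T\Sigma_w^{-1}c$ among all designs with nonsingular $\Sigma_w$, then $L_n\le1/n$, with no assumption on $w^0$.
\end{proposition}

For these designs, with $\eta$ fixed, all three conclusions of EBR follow from conditions 1--4 alone. For instance, $\eta=1/2$ works if $\lambda_\star$ is at most half the smallest eigenvalue under uniform sampling. The optimal designs in EBR's numerical experiments are reported to be of the second kind.

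\section{Discussion and Future Work}

The sparsity needed for inference already makes the entrywise error of $\hat\Sigma$ smaller in order than $1/s$, so no theorem on restricted eigenvalues of random matrices is required. Large values of $u^TX$ enter the bias only through $Q_n$, which has mean one, so no tail bound on $u^TX$ is required either. Such values affect only the two limit statements, and $L_n$ measures their effect. When an upper eigenvalue constraint is wanted for other reasons, it remains to find an efficient way to optimize the design while keeping $L_n$ small.

\section{Proofs}

We begin with the one deviation bound that we need for the design.

\begin{lemma}\label{lem}
Under condition 1, for each fixed $z\in\R^p$, with probability at least $1-2p^{-2}$,
\[
\|(\hat\Sigma-\Sigma)z\|_\infty\le Mr\Big(3+\tfrac12z^T(\hat\Sigma+\Sigma)z\Big).
\]
\end{lemma}

\begin{proof}
For real $t$, the inequalities $\cosh t\le e^{t^2/2}$ and $e^y\ge1+y$ give
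\[
e^{t-t^2/2}\le2-e^{-t-t^2/2}\le1+t+t^2/2 .
\]
Fix a coordinate $j$ and a sign, and let $f(x)=\pm r(\e_j^Tx)(x^Tz)/M$. By \eqref{eq:poisson} with $g=e^{f-f^2/2}$,
\[
\E\exp\Big\{\sum_k\big(f-\tfrac12f^2\big)(X_k)\Big\}\le\exp\Big\{n\E\big(f+\tfrac12f^2\big)(X)\Big\}.
\]
By Markov's inequality, outside an event of probability at most $p^{-3}$,
\[
\sum_kf(X_k)-n\E f(X)\le3\log p+\tfrac12\Big(\sum_kf(X_k)^2+n\E f(X)^2\Big).
\]
The left side equals $\pm(nr/M)\,\e_j^T(\hat\Sigma-\Sigma)z$. Since $f(x)^2\le r^2(x^Tz)^2$ and $\log p=nr^2$, the right side is at most $nr^2\big(3+\frac12z^T(\hat\Sigma+\Sigma)z\big)$. Take a union bound over the $2p$ choices of coordinate and sign.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm}.}

\medskip\noindent\textbf{Part 1. (Bias Bound)}
Let $h=\hat\beta-\beta^\star$. Since $c=\Sigma u$, the stated decomposition holds with
\[
b_n=-\sqrt n\,h^T(\hat\Sigma-\Sigma)u .
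\]
Put $\delta=\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|$ and fix $\theta\in(\sqrt2/A,1)$. With probability $1-o(1)$,
\begin{gather}
\delta\le Mr(3+\lambda^\star+\delta/2),\qquad
\|(\hat\Sigma-\Sigma)u\|_\infty\le\tfrac12M r\tau(7+Q_n),\label{eq:design}\\
\Big|\frac1n\sum_kX_{kj}\varepsilon_k\Big|\le\theta\lambda\widehat W_j\quad\text{for all }j.\label{eq:noise}
\end{gather}
Indeed, \eqref{eq:design} follows from Lemma \ref{lem} applied to the $p+1$ vectors $\e_1,\dots,\e_p,u/\tau$. Given $K$ and the $X_k$, the average in \eqref{eq:noise} has moment generating function at most $\exp\{t^2\nu^2\widehat W_j^2/(2n)\}$. By Chernoff's bound, \eqref{eq:noise} therefore fails with probability at most $2p^{1-\theta^2A^2/2}=o(1)$.

We work on this event, with $n$ large. Condition 4 says that $sMr\to0$. Hence \eqref{eq:design} gives $\delta\le2Mr(3+\lambda^\star)=o(1/s)$, and in particular $\lambda_\star/2\le\widehat W_j^2\le2\lambda^\star$ for all $j$. Let $S$ be the support of $\beta^\star$. Comparing \eqref{eq:lasso} at $\hat\beta$ and $\beta^\star$, and using \eqref{eq:noise} and the triangle inequality, we get
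\[
\tfrac12h^T\hat\Sigma h+(1-\theta)\lambda\sum_{j=1}^p\widehat W_j|h_j|\le2\lambda\sum_{j\in S}\widehat W_j|h_j| .
\]
As $\sum_{j\in S}|h_j|\le\sqrt s\|h\|_2$, there is a constant $B=B(\theta,\lambda_\star,\lambda^\star)$ such that
\begin{equation}\label{eq:basic}
h^T\hat\Sigma h\le B\lambda\sqrt s\,\|h\|_2,\qquad \|h\|_1\le B\sqrt s\,\|h\|_2 .
\end{equation}
The second inequality gives
\[
h^T\hat\Sigma h\ge h^T\Sigma h-\delta\|h\|_1^2\ge(\lambda_\star-B^2s\delta)\|h\|_2^2\ge\tfrac12\lambda_\star\|h\|_2^2 .
\]
Returning to \eqref{eq:basic}, we find $\|h\|_2\le2B\lambda\sqrt s/\lambda_\star$ and $\|h\|_1\le2B^2s\lambda/\lambda_\star$. Thus, by \eqref{eq:design} and \eqref{eq:tuning},
\[
|b_n|\le\sqrt n\,\|h\|_1\|(\hat\Sigma-\Sigma)u\|_\infty
\le\frac{A'B^2}{\lambda_\star}(7+Q_n)\,M\sigma_\varepsilon\tau\,\frac{s\log p}{\sqrt n}.
\]
This is the first inequality in \eqref{eq:bias}, with $C=7A'B^2/\lambda_\star$. Since $\E Q_n=1$, Markov's inequality shows that the second fails with probability at most $2C\lambda_\star/\sqrt{\log p}=o(1)$.

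\medskip\noindent\textbf{Part 2. (Variance Approximation)}
Let $\psi(y)=e^{-y}-1+y$. For $y\ge0$ we have $\frac13\min(y,y^2)\le\psi(y)\le\min(y,y^2)$. For $t>0$, identity \eqref{eq:poisson} with $g=e^{-ta^2/n}$ gives, because $\E a^2=1$,
\[
\E e^{-tQ_n}=\exp\big\{-t+n\E\psi(ta^2/n)\big\}.
\]
The term $n\E\psi(ta^2/n)$ lies between $\frac13\min(t,t^2)L_n$ and $\max(t,t^2)L_n$. If $L_n\to0$, the cases $t=1,2$ give $\E(e^{-Q_n}-e^{-1})^2\to0$, so $Q_n\to_p1$. Conversely, if $Q_n\to_p1$, then $\E e^{-Q_n}\to e^{-1}$ by bounded convergence, so $L_n\to0$.

\medskip\noindent\textbf{Part 3. (Asymptotic Normality)}
Let $\varphi$ be the characteristic function of $\varepsilon/\sigma$. The third moment $\kappa=\E|\varepsilon/\sigma|^3\ge1$ is bounded by condition 3, and Taylor's formula gives $|\varphi(y)-1+y^2/2|\le\kappa y^2\min(1,|y|)$. Put $Z_n=(\sigma\sqrt n)^{-1}\sum_ka_k\varepsilon_k$. Identity \eqref{eq:poisson} with $g=e^{ita\varepsilon/(\sigma\sqrt n)}$ gives
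\[
\E e^{itZ_n}=\exp\big\{n\E[\varphi(ta/\sqrt n)-1]\big\}.
\]
The exponent differs from $-t^2/2$ by at most
\[
\kappa t^2\,\E\big[a^2\min(1,|ta|/\sqrt n)\big]\le\kappa t^2(1+|t|)\sqrt{L_n},
\]
by Cauchy--Schwarz and $\E a^2=1$. If $L_n\to0$, then $Z_n\to_dN(0,1)$ by L\'evy's continuity theorem. Part 2 and Slutsky's lemma give the same limit for $T_n=Z_n/\sqrt{Q_n}$. \qed

\bigskip\noindent\textbf{Proof of Proposition \ref{prop}.}
The derivative of the criterion at $w$ along the segment towards a design $w'$ is $\tau^2-u^T\Sigma_{w'}u$. It is nonnegative whenever an initial piece of the segment is feasible. In the first case, let $w'$ be $(1-\eta)w^0$ plus a mass $\eta$ at $x_i$. The whole segment is then feasible, so $\eta(u^Tx_i)^2\le u^T\Sigma_{w'}u\le\tau^2$. This holds for every $i$. Hence $a^2\le1/\eta$ and $L_n\le\E a^4/n\le1/(\eta n)$. In the second case, let $w'$ be the unit mass at $x_i$, which gives $a^2\le1$. \qed

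\section{Appendix}\label{sec:app}

The proof of Theorem \ref{thm} does not use this section.

\medskip\noindent\textbf{Example \ref{ex:main} (continued).}
Let $w'$ be feasible for P2. Since $pw_1'$ is an eigenvalue of $\Sigma_{w'}$, we have $w_1'\le1/n$, and so $u^T\Sigma_{w'}u=1+(n-1)w_1'\le\tau^2$. Completing the square and using $u^Tc=\tau^2$,
\[
c^T\Sigma_{w'}^{-1}c\ge2u^Tc-u^T\Sigma_{w'}u\ge\tau^2 .
\]
Thus $w$ solves P2.

\medskip\noindent\textbf{A counterexample with $c=\e_1$.}
The variance approximation can fail for a single coordinate as well. Let $N=4^m$ and $n=N/2$. For $\alpha,\omega\in\{0,1\}^{2m}$ put $\chi_\alpha(\omega)=(-1)^{\langle\alpha,\omega\rangle}$, and let $F(\omega)=(-1)^{\omega_1\omega_2+\dots+\omega_{2m-1}\omega_{2m}}$ be the standard bent function. Checking the case $m=1$ and taking products shows that
\[
F=N^{-1/2}\sum_\alpha F(\alpha)\chi_\alpha .
\]
Evaluating at $\omega=0$, we see that $D=\{\alpha:F(\alpha)=1\}$ has $(N+\sqrt N)/2$ elements. Use the uniform design on the points $x_\omega=(F(\omega),(\chi_\alpha(\omega))_{\alpha\in D})$, so that $M=1$ and $n<p=|D|+1\le N$. Then
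\[
\Sigma=\begin{pmatrix}1&d^T\\ d&I\end{pmatrix},\qquad d=N^{-1/2}(1,\dots,1)^T,\qquad \|d\|_2^2\le\tfrac34 ,
\]
and all eigenvalues of $\Sigma$ are within $\sqrt3/2$ of $1$. For $c=\e_1$ the vector $u$ is proportional to $(1,-d^T)^T$. Hence $u^Tx_\omega$ is proportional to
\[
F(\omega)-N^{-1/2}\sum_\alpha\frac{1+F(\alpha)}2\chi_\alpha(\omega)=\frac12\Big(F(\omega)-\sqrt N\,\mathbf 1\{\omega=0\}\Big).
\]
Normalizing gives $a^2=(N-\sqrt N)/2$ at $\omega=0$, a point of mass $1/N$. So $\liminf L_n\ge1/2$, and by Theorem \ref{thm} the ratio $Q_n$ does not tend to $1$.

\medskip\noindent\textbf{Normality on its own.}
The limit for $T_n$ can hold without the one for $Q_n$. With Gaussian noise, for instance, $T_n$ is exactly $N(0,1)$ given $v>0$. In general, let $R_n=\max_k|a_k|/(\sum_ka_k^2)^{1/2}$, with $R_n=1$ if $v=0$. Then $T_n\to_dN(0,1)$ for every noise allowed by condition 3 if and only if $R_n\to_p0$.

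For sufficiency we use the Berry--Esseen theorem. It says that a sum of independent centered variables with total variance one has Kolmogorov distance from $N(0,1)$ at most an absolute constant times the sum of their third absolute moments. Applied conditionally on $K$ and the $X_k$, it bounds the distance for $T_n$ by a multiple of $\kappa\,\E R_n$. For necessity, take random signs as the noise. Then $\E T_n^6\le15$, so convergence to $N(0,1)$ forces $\E T_n^4\to3$. Expanding the fourth power gives $\E T_n^4\le3-2\E R_n^4$, and hence $R_n\to_p0$.

\end{document}
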